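\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\W}{\mathcal W}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Px}{\mathcal P}
\newcommand{\Pe}{\hat{\mathcal P}}
\newcommand{\Log}{{\rm Log}}
\newcommand{\er}{{\rm er}}
\newcommand{\target}{h^{*}}
\newcommand{\targetseq}{\mathbf{h}^{*}}
\newcommand{\changeseq}{\boldsymbol{\Delta}}
\newcommand{\um}{\mathfrak u}

\begin{document}

\title{The Price in Confidence of Adapting to a Drifting Target}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hanneke, Kanade, and Yang gave a learner that tracks a drifting target concept without knowing the drift rates, provided it is told the failure probability $\delta$. We determine how far this last input can be removed. For linear separators of VC dimension $d\ge3$, a learner that meets their bound at $\ln(1/\delta)=L\ge d$ can continue to meet it until $\ln(1/\delta)$ has order $L\log(eL/d)$, and no learner can go further. For an arbitrary concept space, one learner can serve all $\ln(1/\delta)\ge L$ exactly when $L$ is at least of the order of a combinatorial quantity that we call the umbrella number. The same quantity determines how much drift is tolerable when the targets may depend on the data. Finally, for intervals under the uniform distribution, we find the trade-off between two constant drift rates. Being able to track at one fixed rate raises the best failure probability at a slower rate $\Delta$ from exponentially small in $1/\Delta$ to polynomial in $\Delta$.
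\end{abstract}

\section{Introduction}

A learner facing a target concept that changes over time has to decide how much of its history to trust. When a few recent labels contradict many older ones, either the target has moved a long way, or it has moved very little and the recent points happened to fall where it moved. A learner that knows the rate of drift can dismiss one of these explanations. A learner that does not know it must weigh them, and how it does so determines how often it is badly wrong. This article is about the resulting cost.

We work in the model of Helmbold and Long \cite{HL94}. The points are i.i.d., the labels are noiseless, and consecutive targets disagree with probability at most $\Delta_t$. For a known constant rate $\Delta$ and VC dimension $d$, the optimal error rate in the worst case has order $\sqrt{d\Delta}$ \cite{HL94,Lon99}. Hanneke, Kanade, and Yang \cite[Theorem 1]{HKY15} showed that the rates need not be known, or constant. For each $\delta$, they give a learner whose error rate at time $T$ is, with probability at least $1-\delta$, at most a constant times
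\begin{equation}\label{eqn:intro}
\min_{1\le m<T}\left(\sum_{t=T-m+1}^{T}\Delta_t+\frac{d\,\Log(m/d)+\Log(1/\delta)}{m}\right).
\end{equation}
Mazzetto and Upfal \cite{MU23} later obtained adaptivity for agnostic learning with a drifting distribution. Both algorithms take $\delta$ as an input, so each guarantee concerns one quantile of the error rate. The lower bounds we know of for drifting concepts, such as those in \cite{HL94,MU23,MCDD26}, hold even for learners that know the drift rates, and therefore do not show any cost of adaptivity.

One would like a single learner that satisfies \eqref{eqn:intro} for every $\delta$. Such a learner is easy to build when the drift rates are known (Section~\ref{sec:background}). We show that in general it does not exist when they are unknown, and we determine how close one can come.

Our first result (Theorem~\ref{thm:range}) concerns the range of values of $\delta$ that one learner can serve. For every concept space and every $L\ge d$, we give a learner that satisfies \eqref{eqn:intro} whenever $L\le\ln(1/\delta)\le L\,\Log(L/d)$. For homogeneous linear separators in three or more dimensions, the upper end of this range is optimal up to a constant factor, even if the learner is tested at only two values of $\delta$.

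Our second result (Theorem~\ref{thm:umbrella}) identifies the spaces that escape this limit. We define the \emph{umbrella number} $\um\ge d$ of a concept space, and show that one learner can serve all $\ln(1/\delta)\ge L$ if and only if $L=\Omega(\um)$. The learner has no parameters, and its guarantee holds even for targets chosen after seeing the data. We deduce that the assumption in \cite{HKY15} that the targets are independent of the data can be dropped entirely only when $\um$ is finite. The umbrella number is $1$ for thresholds, and is infinite for intervals, rectangles, and the linear separators above.

Our third result (Theorem~\ref{thm:intervals}) shows that the cost is present with constant drift rates and a known, uniform distribution. For intervals, a learner tuned to the rate $\Delta$ can keep the probability of an error rate above $\epsilon$ down to $\exp(-\Theta(\epsilon^2/\Delta))$. Suppose it must also achieve error rate $\epsilon$ with probability $1/2$ at a faster rate $\Delta'$. Then, for small $\Delta$, the best possible failure probability becomes $(\Delta/\epsilon^2)^{\Theta(\epsilon^2/\Delta')}$.

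The closest precedent is the work of Devroye, Lerasle, Lugosi, and Oliveira \cite{DLLO16} on mean estimation. They distinguish estimators that depend on $\delta$ from those that do not, and prove that the latter cannot be sub-Gaussian when the variance is completely unknown. Related trade-offs are known in adaptive estimation \cite{BL96}, change-point detection \cite{Lor71}, and bandit problems \cite{SA11}. In those settings, random noise allows one scenario to resemble another. Here the labels are noiseless, so a misleading history has to be produced by concepts from the space itself, and the answer depends on the combinatorics of that space. The umbrella number is a restriction of the star number of Hanneke and Yang \cite{HY15}, and our analysis of it uses an observation of Hanneke \cite{Han24}. The last step of our algorithm is Lepski's method \cite{Lep90}, in the form used in \cite{DLLO16}.

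\section{Definitions and Notation}

Let $\C$ be a set of classifiers $\X\to\{-1,+1\}$ with VC dimension $1\le d<\infty$; we make the usual measurability assumptions. The points $X_1,X_2,\ldots$ are independent with distribution $\Px$, and their labels are $Y_t=\target_t(X_t)$ for a sequence $\targetseq$ of targets in $\C$. This sequence is nonrandom unless we say otherwise. At time $T\ge2$, a learner outputs a classifier $\hat h_T$ computed from $(X_t,Y_t)_{t<T}$ and an independent random seed. Our lower bounds allow the learner to know $\Px$ and to output classifiers outside $\C$. Our algorithms do neither.

Write $[g\ne h]=\{x:g(x)\ne h(x)\}$ and $\er_T(h)=\Px[h\ne\target_T]$. For a sequence $\changeseq=(\Delta_t)_{t\ge2}$ in $[0,1]$, the set $S_{\changeseq}$ consists of the target sequences with $\Px[\target_t\ne\target_{t-1}]\le\Delta_t$ for all $t\ge2$. We write $S_\Delta$ when every $\Delta_t$ equals $\Delta$.

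Let $\Log(x)=\ln\max\{x,e\}$. We describe confidence by the \emph{level} $\ell=\ln(1/\delta)\ge1$. Given $T$, put $n=T-1$. For $1\le m\le n$, let $\Pe_m$ be the empirical measure of $X_{T-m},\ldots,X_{T-1}$, and define
\[
D_m=\sum_{t=T-m+1}^{T}\Delta_t,\qquad
\gamma_m(\ell)=\frac{d\,\Log(m/d)+\ell}{m},\qquad
B_T(\ell)=\min_{1\le m\le n}\big(D_m+\gamma_m(\ell)\big).
\]
As $m$ grows, $\gamma_m(\ell)$ is nonincreasing and $m\gamma_m(\ell)$ is nondecreasing. Also, $x\,\Log(m/x)$ is nondecreasing in $x$, which gives $\ln m\le d\,\Log(m/d)$. Constants named $c,c_1,c_2$, and those hidden in asymptotic notation, are universal.

\begin{definition}
A learner is \emph{$K$-accurate at level $\ell$} if, for all $\Px$, $\changeseq$, $\targetseq\in S_{\changeseq}$, and $T\ge2$,
\[
\P\big(\er_T(\hat h_T)>K\,B_T(\ell)\big)\le e^{-\ell}.
\]
\end{definition}

Since $B_T(d)\le2B_T(1)$, a learner that is $K$-accurate at level $d$ is $2K$-accurate at all lower levels. We therefore concentrate on levels of at least $d$.

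\begin{definition}
An \emph{$(N,b)$-umbrella} consists of distinct points $x_1,\ldots,x_N$, two concepts $g,h\in\C$ that disagree on all of them, and, for each $S\subseteq\{1,\ldots,N\}$ of size $b$, a concept $h_S\in\C$ such that $h_S(x_i)\ne h(x_i)$ if and only if $i\in S$. The \emph{umbrella number} $\um$ is the supremum of those $N$ for which an $(N,1)$-umbrella exists.
\end{definition}

Without the concept $g$, this would define the star number \cite{HY15}, so $\um$ is at most the star number. A shattered set gives an umbrella, so $\um\ge d$. A $(2,1)$-umbrella is shattered, so $d=1$ implies $\um=1$. The subsets of size at most $d$ of an infinite domain have $\um\le2d$, although their star number is infinite. Intervals and rectangles have $\um=\infty$: take collinear points, let $h$ contain none of them, and let $g$ contain them all.

\section{Background: Knowing One of the Two Parameters}
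\label{sec:background}

\subsection{Uniform Convergence}

We use three standard facts. The first follows from \cite[Lemma 1]{HKY15}, the second from \cite{Tal94}, and the third from \cite{Hau95}.

\begin{lemma}\label{lem:standard}
There is a constant $c\ge1$ such that the following hold for every $\Px$, $m$, and $\ell\ge1$.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-\ell}$, every set $R=[g\ne h]$ with $g,h\in\C$ satisfies $\Pe_m(R)\le2\Px(R)+c\gamma_m(\ell)$ and $\Px(R)\le2\Pe_m(R)+c\gamma_m(\ell)$.
\item[(b)] If a family $\A$ of sets has VC dimension at most $v$, then with probability at least $1-e^{-\ell}$, every $A\in\A$ satisfies $|\Pe_m(A)-\Px(A)|\le c\sqrt{(v+\ell)/m}$.
\item[(c)] For $\eta\in(0,1]$, there is a set $\G\subseteq\C$ of size at most $(c/\eta)^d$ such that each $h\in\C$ has some $h_0\in\G$ with $\Px[h\ne h_0]\le\eta$.
\end{enumerate}
\end{lemma}

\subsection{Known Confidence Level}

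In our terminology, Theorem 1 of \cite{HKY15} says that for each $\ell\ge1$ there is a learner, with outputs in $\C$, that is $c$-accurate at level $\ell$. Their bound has $\bar D_m=\frac1m\sum_{i=1}^mD_i$ in place of $D_m$. This changes the minimum by at most a factor of $2$, because $\frac12D_{\lceil m/2\rceil}\le\bar D_m\le D_m$ and $\gamma_{\lceil m/2\rceil}(\ell)\le2\gamma_m(\ell)$.

\subsection{Known Drift Rates}

When $\changeseq$ is known, the argument of \cite[Theorem 4.2]{DLLO16} removes the dependence on the level. We include it to show that our lower bounds are due to not knowing the drift.

\begin{proposition}
For each $\changeseq$ there is a learner such that, for all $\Px$, $\targetseq\in S_{\changeseq}$, $T\ge2$, and $\ell\ge1$, we have $\er_T(\hat h_T)=O(B_T(\ell))$ with probability at least $1-e^{-\ell}$.
\end{proposition}
\begin{proof}
For each integer $j\ge1$, let $h_j$ be the output of the learner of \cite{HKY15} for level $j$. With probability at least $1-2e^{-j}$, both its guarantee and Lemma~\ref{lem:standard}(a), for $m=n$ and level $j$, hold. Since $\gamma_n(j)\le B_T(j)$, we then have $\Pe_n[h_j\ne\target_T]\le3cB_T(j)$.

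The learner finds the least $i$ for which some $h\in\C$ satisfies $\Pe_n[h\ne h_j]\le3cB_T(j)$ for all $j\ge i$, and outputs such an $h$. The value $i=n$ always qualifies. With probability at least $1-e^{-\ell}$, the events above hold for all $j\ge j_0=\lceil\ell\rceil+2$. In that case $i\le j_0$, so $\Pe_n[\hat h_T\ne\target_T]\le6cB_T(j_0)$ and $\er_T(\hat h_T)\le13cB_T(j_0)\le52cB_T(\ell)$.
\qed
\end{proof}

\section{The Range of Levels Available to One Learner}
\label{sec:range}

From now on, the learner is told neither the drift rates nor the level at which it will be tested.

\begin{theorem}\label{thm:range}
Let $L\ge d$.
\begin{enumerate}
\item[(a)] For every $\C$, there is a learner that is $c$-accurate at every level $\ell$ with $L\le\ell\le L\,\Log(L/d)$.
\item[(b)] For every $K\ge1$ there is a $K'$, depending only on $K$, with the following property. Suppose a learner is $K$-accurate at some level in $[1,L]$, and also at level $\ell$. If $\C$ is the space of homogeneous linear separators in $\mathbb R^d$, with $d\ge3$, then
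\[
\ell\le K'L\,\Log(L/d).
\]
If $\C$ is any space with $\um\ge K'L$, then $\ell\le K'L\,\Log(L)$.
\end{enumerate}
\end{theorem}

Thus (a) is optimal for linear separators for every $L\ge d$. It is also optimal for every space with $\um=\infty$ once $L\ge d^2$.

\subsection{The Lower Bound}

Accuracy at the lower level forces the learner to follow a jump of the target within $O(L)$ rounds. An umbrella allows a nearly stationary target to imitate these rounds, by guessing where the points will fall.

\begin{lemma}\label{lem:imitate}
For every $K\ge1$ there is a $K'$ with the following property. Let $1\le b\le d\le L$, and suppose $\C$ has an $(N,b)$-umbrella with $N\ge K'L$. If a learner is $K$-accurate at some level in $[1,L]$ and at level $\ell$, then $\ell\le K'L\,\Log(L/b)$.
\end{lemma}
\begin{proof}
Choose $y\ge1$, depending only on $K$, so that $(\Log(x)+1)/x\le1/(2K)$ for all $x\ge y$. Let $k=\lceil yL\rceil$. Since $d\,\Log(k/d)\le L\,\Log(k/L)$, we have $\gamma_k(L)\le1/(2K)$. Taking $K'$ large and discarding points, we may suppose $N=\lceil32Kk\rceil$. Let $\Px$ be uniform on the points of the umbrella, and fix $T\ge k+2$ large enough that $\gamma_{T-1}(\ell)\le1/(8K)$.

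The \emph{jump sequence} has $\target_t=h$ for $t<T-k$ and $\target_t=g$ for $t\ge T-k$. Here and below we take $\changeseq$ to be the actual distances between consecutive targets. Then $D_k=0$, so $KB_T(L)\le1/2$. Let $E$ be the event, determined by the points and the seed, that the learner's output on the jump sequence has $\Px[\hat h_T\ne g]\le1/2$. Accuracy at a level in $[1,L]$ gives $\P(E)\ge1/2$. Since $g$ and $h$ disagree on the whole support of $\Px$, on $E$ this output has $\Px[\hat h_T\ne h]\ge1/2$.

Divide the rounds $T-k,\ldots,T-1$ into $q=\lceil k/b\rceil$ consecutive blocks of at most $b$ rounds, and note that $bq\le2k$. For each tuple $(S_1,\ldots,S_q)$ of $b$-element subsets of $\{1,\ldots,N\}$, define an \emph{imitating sequence}, equal to $h_{S_i}$ during block $i$ and to $h$ on all other rounds, including round $T$. It has
\[
D_{T-1}\le\frac{2bq}{N}\le\frac1{8K},\qquad\text{and so}\qquad KB_T(\ell)\le\frac14.
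\]
By accuracy at level $\ell$, the learner's output on any one imitating sequence has $\Px[\hat h_T\ne h]\ge1/2$ with probability at most $e^{-\ell}$.

For every outcome of the points, there is a tuple in which each $S_i$ contains the indices of the points drawn during block $i$. Its imitating sequence gives $X_1,\ldots,X_{T-1}$ the same labels as the jump sequence, and hence leads to the same output. A union bound over the tuples yields
\[
\frac12\le\P(E)\le\binom Nb^{q}e^{-\ell}\le\Big(\frac{eN}{b}\Big)^{2k}e^{-\ell}.
\]
Therefore $\ell\le1+2k\ln(eN/b)$. Both $k/L$ and $N/L$ are bounded in terms of $K$, and the claim follows.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:range}(b)]
The statement about $\um$ is Lemma~\ref{lem:imitate} with $b=1$. For linear separators, let $x_i=(1,i,\ldots,i^{d-1})$ for $1\le i\le N$. On these points, the sign of any nonzero polynomial in $i$ of degree at most $d-1$ is a separator. Let $b=\lfloor(d-1)/2\rfloor\ge d/4$. The polynomials $1$, $-1$, and $\prod_{j\in S}(i-j)^2-\frac12$ give $h$, $g$, and $h_S$, respectively. So an $(N,b)$-umbrella exists for every $N\ge b$, and Lemma~\ref{lem:imitate} applies with $\Log(L/b)\le3\,\Log(L/d)$.
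\qed
\end{proof}

\subsection{A Matching Algorithm}

The algorithm of \cite{HKY15} counts a candidate's recent mistakes. Ours also considers where they fall. It forgives mistakes lying in a small region that a few other concepts can account for, since a small amount of drift could have caused them.

The parameters are $J\in\{1,2,\ldots\}\cup\{\infty\}$ and nonnegative numbers $k_1,k_2,\ldots$. For $h\in\C$, let $\W_J(h)$ be the family of finite unions of at most $J$ sets $[f\ne h]$ with $f\in\C$. For $r>0$ and $0\le m\le n$, call $h$ \emph{$(r,m)$-plausible} if some $W\in\W_J(h)$ satisfies both of the following conditions.
\begin{enumerate}
\item[(P1)] For all $g\in\C$, $\ \Pe_n(W\cap[g\ne h])\le r+\frac18\Pe_n[g\ne h]$.
\item[(P2)] For each $1\le j\le m$, at most $k_j$ of the rounds $t\in\{T-j,\ldots,T-1\}$ have both $h(X_t)\ne Y_t$ and $X_t\notin W$.
\end{enumerate}
Taking $W=\emptyset$ shows that every concept is $(r,0)$-plausible. Plausibility is preserved when $m$ decreases.

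\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
Algorithm: ${\rm Plausible}(J,(k_j))$, at time $T=n+1$\\[2pt]
0. Let $I=\{1/n,2/n,\ldots,1\}$.\\
1. For each $r\in I$, find the largest $m\le n$ for which an $(r,m)$-plausible\\
\hspace*{1.2em}concept exists, and let $h_r$ be such a concept.\\
2. Find the least $\hat r\in I$ for which some $h\in\C$ has $\Pe_n[h\ne h_r]\le10r$\\
\hspace*{1.2em}for all $r\in I$ with $r\ge\hat r$.\\
3. Output such an $h$ as $\hat h_T$.
\end{minipage}}
\end{center}

The analysis requires uniform convergence over the family
\[
\A_J=\{W\cap[g\ne h]:g,h\in\C,\ W\in\W_J(h)\},
\]
which includes the sets $[g\ne h]$ themselves. The second bound in the next lemma adapts Hanneke's observation that the star number is the VC dimension of the disagreement regions of version spaces \cite{Han24}.

\begin{lemma}\label{lem:vc}
For finite $J$, the VC dimension of $\A_J$ is at most $4(J+2)^2d$. The VC dimension of $\A_\infty$ is at most $36\um$.
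\end{lemma}
\begin{proof}
We use Sauer's lemma \cite{Sau72}, and the inequality $\log_2(ey)\le2\sqrt y$ for $y\ge1$. For finite $J$, the trace of a member of $\A_J$ on $N\ge d$ points is determined by the traces of $J+2$ concepts. If the points are shattered, then $2^N\le(eN/d)^{d(J+2)}$, so $N/d\le4(J+2)^2$.

For $J=\infty$, suppose $\um<\infty$ and fix $g$ and $h$. Any set shattered by $\{W\cap[g\ne h]:W\in\W_\infty(h)\}$ lies in $[g\ne h]$. Each of its singletons is cut out by a union of sets $[f\ne h]$, and hence by one of those sets. It is therefore the point set of an umbrella, and has size at most $\um$. The traces of this family on $N\ge\um$ points depend on $g$ and $h$ only through their traces. Since $d\le\um$, the family $\A_\infty$ has at most $(eN/\um)^{3\um}$ traces. Shattering then requires $N/\um\le36$.
\qed
\end{proof}

A direct application of the usual relative deviation bounds would multiply these dimensions by a logarithm. We avoid this by measuring deviations relative to the enclosing set $[g\ne h]$.

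\begin{lemma}\label{lem:approx}
There is a constant $c_1\ge1$ with the following property. Let $\A$ have VC dimension at most $v$, and let $\ell\ge1$. With probability at least $1-\frac12e^{-\ell}$, for all $m\le n$, all $g,h\in\C$, and all $A\in\A$ with $A\subseteq[g\ne h]$,
\[
|\Pe_m(A)-\Px(A)|\le\tfrac1{100}\Px[g\ne h]+c_1\gamma_m(v+\ell).
\]
\end{lemma}
\begin{proof}
The inequality is trivial for $m\le d$, so fix $m>d$. Take $\G$ from Lemma~\ref{lem:standard}(c) with $\eta=d/m$. Put $\ell_m=\ell+\ln(16m^2)$ and $\ell'=\ell_m+2\ln|\G|$. Then $\ell'=O(m\gamma_m(\ell))$.

Fix $g_0,h_0\in\G$, and let $R_0=[g_0\ne h_0]$, $p=\Px(R_0)$, and $M=m\Pe_m(R_0)$. By Bernstein's inequality, $|M-mp|=O(\sqrt{mp\ell'}+\ell')$ except with probability $e^{-\ell'}$. Given $M\ge1$, the points falling in $R_0$ are independent with distribution $\Px(\cdot\mid R_0)$. So by Lemma~\ref{lem:standard}(b), except with probability $e^{-\ell'}$, all $A\in\A$ satisfy
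\[
\big|m\Pe_m(A\cap R_0)-M\,\Px(A\mid R_0)\big|\le c\sqrt{M(v+\ell')}.
\]
This also holds when $M=0$, and the case $p=0$ is trivial. Combining the two estimates and using the inequality of arithmetic and geometric means, we obtain
\begin{equation}\label{eqn:net}
|\Pe_m(A\cap R_0)-\Px(A\cap R_0)|\le\frac p{100}+O\Big(\frac{v+\ell'}m\Big).
\end{equation}
Except with probability $3e^{-\ell_m}$, inequality \eqref{eqn:net} holds for all pairs $g_0,h_0\in\G$, and Lemma~\ref{lem:standard}(a) holds at level $\ell_m$.

On this event, take any $g,h\in\C$ and $A\subseteq[g\ne h]$ in $\A$. Choose $g_0,h_0\in\G$ within $\eta$ of $g,h$. Then $p\le\Px[g\ne h]+2\eta$ and $A\setminus R_0\subseteq[g\ne g_0]\cup[h\ne h_0]$. The latter set has mass $O(\gamma_m(\ell))$ under both $\Px$ and $\Pe_m$, so \eqref{eqn:net} gives the claimed inequality. Finally, $\sum_m3e^{-\ell_m}\le\frac12e^{-\ell}$.
\qed
\end{proof}

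The next lemma is deterministic. It says that the algorithm succeeds whenever the recent mistakes of the current target are mostly confined to a set of small probability in $\W_J(\target_T)$.

\begin{lemma}\label{lem:deterministic}
Suppose the event of Lemma~\ref{lem:approx} holds for $\A=\A_J$. Fix $1\le m\le n$ and write $\gamma=c_1\gamma_m(v+\ell)$. If $W^*\in\W_J(\target_T)$ satisfies (P2) for $\target_T$ and $m$, then the output of ${\rm Plausible}(J,(k_j))$ satisfies
\[
\er_T(\hat h_T)\le81r_0,\qquad\text{where } r_0=\Px(W^*)+2\gamma+k_m/m.
\]
\end{lemma}
\begin{proof}
We may suppose $r_0\le1$. Consider any $R=[g\ne h]$, and let $q=\Pe_n(R)$. Lemma~\ref{lem:approx} with $A=R$ gives
\begin{equation}\label{eqn:true-emp}
\Px(R)\le2(q+\gamma).
\end{equation}
Hence, for every $A\in\A_J$ with $A\subseteq R$,
\begin{equation}\label{eqn:dev}
\max\big\{|\Pe_m(A)-\Px(A)|,\ |\Pe_n(A)-\Px(A)|\big\}\le q/50+1.02\gamma.
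\end{equation}

Fix $r\in I$ with $r\ge r_0$. By \eqref{eqn:dev}, the set $W^*$ satisfies (P1) for $\target_T$, so $\target_T$ is $(r,m)$-plausible. By Step 1, $h_r$ is then $(r,m)$-plausible too, with some set $W$. Now take $R=[h_r\ne\target_T]$. Each $X_t\in R$ is misclassified by one of $h_r$ and $\target_T$, so (P2) gives
\[
\Pe_m(R)\le\Pe_m(W\cap R)+\Pe_m(W^*\cap R)+2k_m/m.
\]
By \eqref{eqn:dev}, replacing $\Pe_m$ with $\Pe_n$ changes each of the three masses by at most $q/25+2.04\gamma$. Applying (P1) to both $W$ and $W^*$, we find
\[
q\le2(r+q/8)+3q/25+6.12\gamma+2k_m/m\le0.37q+5.06r.
\]
Thus $\Pe_n[h_r\ne\target_T]\le10r$ for every $r\in I$ with $r\ge r_0$.

Let $r_1$ be the least such $r$. Since $\gamma\ge1/n$, we have $r_1\le2r_0$. The concept $\target_T$ shows that $\hat r\le r_1$. So $\hat h_T$ and $\target_T$ are both within $10r_1$ of $h_{r_1}$ under $\Pe_n$, and \eqref{eqn:true-emp} gives $\er_T(\hat h_T)\le2(20r_1+\gamma)\le81r_0$.
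\qed
\end{proof}

For $L\ge d$, let ${\rm Plausible}_L$ denote the algorithm with
\[
J=\big\lceil\sqrt{L/d}\,\big\rceil\qquad\text{and}\qquad k_j=12\big(L+d\,\Log(j/d)\big).
\]
Approximating the recent targets by $J$ of them divides the bound on the rate of unforgiven mistakes by $J$. This is the source of the factor $\Log(L/d)$ in Theorem~\ref{thm:range}.

\begin{lemma}\label{lem:tail}
There is a constant $c_2\ge1$ such that, for all $\ell\ge L\ge d$, $\targetseq\in S_{\changeseq}$, and $1\le m\le n$, the output of ${\rm Plausible}_L$ satisfies
\[
\P\Big(\er_T(\hat h_T)>c_2\big(D_m+\gamma_m(\ell)\big)\Big)\le\frac12e^{-\ell}+\sum_{j=1}^m\Big(\frac{e\,jD_m}{Jk_j}\Big)^{k_j}.
\]
\end{lemma}
\begin{proof}
Split $[0,D_m]$ into $J$ intervals of equal length, and group the rounds $t\in\{T-m,\ldots,T-1\}$ according to the interval containing $D_{T-t}$. Choose one round from each nonempty group, and let $f_t$ be the target at the chosen round of $t$'s group. Then $\Px[f_t\ne\target_t]\le D_m/J$.

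The set $W^*=\bigcup_t[f_t\ne\target_T]$ belongs to $\W_J(\target_T)$. It is contained in $\bigcup_{t=T-m+1}^T[\target_t\ne\target_{t-1}]$, so $\Px(W^*)\le D_m$.

If $\target_T(X_t)\ne Y_t$ and $X_t\notin W^*$, then $f_t(X_t)\ne\target_t(X_t)$. The latter events are independent, and each has probability at most $D_m/J$. By the Chernoff bound, a sum of independent indicators with mean at most $\mu$ exceeds $k$ with probability at most $(e\mu/k)^k$. So the sum in the statement bounds the probability that $W^*$ violates (P2).

By Lemma~\ref{lem:vc}, we can take $v=64L$ in Lemma~\ref{lem:approx}. Both $c_1\gamma_m(v+\ell)$ and $k_m/m$ are then $O(\gamma_m(\ell))$, and Lemma~\ref{lem:deterministic} finishes the proof.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:range}(a)]
We use ${\rm Plausible}_L$. Let $z=L/d$, fix $\ell\in[L,L\,\Log(z)]$, and abbreviate $\gamma_j=\gamma_j(\ell)$. Let $m\le n$ be the largest integer with $D_m\le\gamma_m$; it exists because $D_1\le1\le\gamma_1$. For $j\le m$ we have $\gamma_j\ge\gamma_m$. For $m<j\le n$ we have $D_j\ge D_{m+1}>\gamma_{m+1}\ge\gamma_m/2$. Consequently $D_m+\gamma_m\le2\gamma_m\le4B_T(\ell)$.

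It remains to bound the sum in Lemma~\ref{lem:tail}. For $j\le m$,
\[
jD_m\le j\gamma_j=d\,\Log(j/d)+\ell\le k_j\,\Log(z)/12.
\]
Since $e\,\Log(z)\le4z^{1/4}$ for $z\ge1$, this gives
\[
\frac{e\,jD_m}{Jk_j}\le\frac{e\,\Log(z)}{12\sqrt z}\le\frac{z^{-1/4}}3\le e^{-\Log(z)/4}.
\]
As $k_j\ge12(L+\ln j)$, the $j$th term is at most $e^{-3\ell}j^{-3}$. The sum is therefore at most $\frac12e^{-\ell}$, and the learner is $4c_2$-accurate at level $\ell$.
\qed
\end{proof}

\section{Concept Spaces Allowing All Levels at Once}
\label{sec:umbrella}

\subsection{A Characterization by the Umbrella Number}

Lemma~\ref{lem:imitate} needs an umbrella whose size is a large multiple of $L$. The next theorem shows that this is the only obstruction.

\begin{theorem}\label{thm:umbrella}
Let $\C$ be any concept space.
\begin{enumerate}
\item[(a)] Suppose $\um<\infty$, and run ${\rm Plausible}$ with $J=\infty$ and all $k_j=0$. For every $\Px$, $T\ge2$, and $\ell\ge1$, with probability at least $1-e^{-\ell}$,
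\[
\er_T(\hat h_T)\le c\min_{1\le m<T}\left(D_m+\frac{\um+d\,\Log(m/d)+\ell}{m}\right)
\]
holds simultaneously for all $\changeseq$ and all $\targetseq\in S_{\changeseq}$. In particular, this learner is $2c$-accurate at every level $\ell\ge\um$.
\item[(b)] If $L\ge d$ and some learner is $K$-accurate at every level $\ell\ge L$, then $\um\le K'L$, where $K'$ depends only on $K$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), consider the event of Lemma~\ref{lem:approx} for $\A_\infty$ with $v=36\um$. It depends only on $X_1,\ldots,X_n$. On this event, take any $\changeseq$, any $\targetseq\in S_{\changeseq}$, and any $m\le n$, and let
\[
W^*=\bigcup_{t=T-m}^{T-1}[\target_t\ne\target_T]\ \subseteq\ \bigcup_{t=T-m+1}^{T}[\target_t\ne\target_{t-1}].
\]
Then $W^*\in\W_\infty(\target_T)$ and $\Px(W^*)\le D_m$. Among the last $m$ points, all those that $\target_T$ misclassifies lie in $W^*$, so (P2) holds with $k_j=0$. Lemma~\ref{lem:deterministic} gives the bound.

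Part (b) follows from Theorem~\ref{thm:range}(b), applied with any $\ell>K'L\,\Log(L)$.
\qed
\end{proof}

Since $B_T(\um+\ell)\le(\um+1)B_T(\ell)$, we obtain a qualitative statement as well. A single learner can satisfy \eqref{eqn:intro} for all $\delta$, with a leading constant allowed to depend on $\C$, if and only if $\um<\infty$.

\subsection{Targets That Depend on the Data}

Because Theorem~\ref{thm:umbrella}(a) holds for all target sequences on one event, it applies to targets chosen after the points are drawn. For targets independent of the data, a small constant error rate is attainable whenever $\Delta$ is at most a small multiple of $1/d$ \cite{Lon99}. Without independence, the critical drift rate has order $1/\um$ for every concept space.

\begin{corollary}
Allow $\targetseq\in S_\Delta$ to depend on $X_1,X_2,\ldots$, where $\Delta\in(0,1]$.
\begin{enumerate}
\item[(a)] If $\Delta\le1/(c\um)$ and $T>c\um$, for a suitable constant $c$, then the learner of Theorem~\ref{thm:umbrella}(a) has $\E[\er_T(\hat h_T)]\le1/10$.
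\item[(b)] If $\Delta\ge2/\um$, there is a $\Px$ such that, for every learner and every $T$, some such target sequence gives $\E[\er_T(\hat h_T)]\ge1/4$. Each $\target_t$ need only depend on $X_t$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), apply Theorem~\ref{thm:umbrella}(a) with $\ell=3$ and $m=y\um$ for an integer $y$. The bound is $O(y\um\Delta+\Log(y)/y)$, which is at most $1/20$ if $y$ and then $c$ are chosen large enough. It fails with probability at most $e^{-3}<1/20$.

For (b), let $\Px$ be uniform on an $(N,1)$-umbrella with $N=\lceil2/\Delta\rceil\ge2$. Compare the constant sequence $g$ with the sequence that sets $\target_t=h_{\{i\}}$ when $X_t=x_i$. Both lie in $S_\Delta$, and they always produce the same labels. Their targets at time $T$ are at distance $1-1/N\ge1/2$, so the two expected error rates sum to at least $1/2$.
\qed
\end{proof}

\section{Polynomial Tails under Constant Drift Rates}
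\label{sec:intervals}

The lower bound of Section~\ref{sec:range} uses a jump of the target and a specially chosen distribution. In this section we use neither. Let $\Px$ be uniform on $[0,1]$, and let $\C$ be the space of intervals, including the empty one, so that $d=2$.

For $0<\Delta\le\Delta'$, consider the learners that satisfy $\P(\er_T(\hat h_T)>\epsilon)\le1/2$ for every $\targetseq\in S_{\Delta'}$. Define $p_T(\epsilon,\Delta,\Delta')$ as the infimum, over these learners, of
\[
\sup_{\targetseq\in S_\Delta}\P\big(\er_T(\hat h_T)>\epsilon\big).
\]

\begin{theorem}\label{thm:intervals}
There is a constant $c\ge1$ such that, whenever $0<\epsilon\le1/6$, $0<\Delta\le\Delta'\le\epsilon^2/(c\,\Log(1/\epsilon))$, and $T\ge1+\epsilon/\Delta$,
\[
\ln\frac1{p_T(\epsilon,\Delta,\Delta')}=\Theta\left(\min\left\{\frac{\epsilon^2}{\Delta},\ \frac{\epsilon^2}{\Delta'}\,\Log\Big(\frac{\epsilon^2}{\Delta}\Big)\right\}\right).
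\]
For given $\epsilon$ and $\Delta'$, one learner attains this order for all such $\Delta$ and $T$.
\end{theorem}

The case $\Delta'=\Delta$ describes a learner tuned to the true rate, whose failure probability is $\exp(-\Theta(\epsilon^2/\Delta))$. If instead $\epsilon$ and $\Delta'$ are fixed and $\Delta\to0$, the failure probability decreases only as a power of $\Delta$.

Throughout the section, write $L=\epsilon^2/\Delta'$ and $\lambda=\epsilon^2/\Delta$, so that $1\le L\le\lambda$. The main step is to imitate an interval growing at rate $\Delta'$ by a succession of short intervals, each appearing and disappearing at rate at most $\Delta$.

\begin{lemma}\label{lem:tents}
Under the conditions of Theorem~\ref{thm:intervals}, $p_T(\epsilon,\Delta,\Delta')\ge\exp(-O(L\,\Log(\lambda)))$.
\end{lemma}
\begin{proof}
The \emph{fast sequence} has target $[0,w_t)$ at time $t$, where $w_t=\max\{0,3\epsilon-|T-t|\Delta'\}$. It belongs to $S_{\Delta'}$. Call a round $t<T$ \emph{positive} if $X_t<w_t$. The expected number of positive rounds is $\sum_{t<T}w_t\le4.5L$.

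Let $\tau=\lceil1/(2000L\epsilon)\rceil$. Since $\Delta\le\epsilon^2$, we have $\Delta\tau\le\epsilon^2+\epsilon/2000\le\epsilon$. Let $G$ be the event that both of the following hold:
\begin{itemize}
\item there are at most $50L$ positive rounds;
\item for each positive round $t$, every other round $t'<T$ with $|t'-t|\le6(\tau-1)$ has $X_{t'}>4\epsilon$.
\end{itemize}
By Markov's inequality, a union bound, and independence,
\[
1-\P(G)\le0.09+4.5L\cdot12(\tau-1)\cdot4\epsilon\le0.2.
\]

For a multiple $s$ of $\tau$ and a multiple $z$ of $\Delta\tau/4$, define the \emph{tent} $(s,z)$ as follows. At each time $t'$, it is the intersection with $[0,1]$ of the open interval with center $z$ and length
\[
\frac\Delta2\max\{0,\ 2\tau-1-|t'-s|\}.
\]
This length is always less than $\Delta\tau\le\epsilon$. To a positive round $t$, assign the tent with $s=\tau\lfloor t/\tau\rfloor$ and with $z$ nearest to $X_t$. At time $t$ the length above is at least $\Delta\tau/2$, while $|X_t-z|\le\Delta\tau/8$, so the tent contains $X_t$. The tent always lies in $[0,4\epsilon]$, and it is empty unless $|t'-t|\le3(\tau-1)$.

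On $G$, distinct positive rounds are more than $6(\tau-1)$ apart, so at most one assigned tent is nonempty at any time. Their union is thus a sequence of intervals, which we call the \emph{slow sequence}. A tent changes by at most $\Delta/2$ per round, including when it appears or disappears, and at most two tents change in one step. Hence the slow sequence belongs to $S_\Delta$. It also gives $X_1,\ldots,X_{T-1}$ the same labels as the fast sequence. Indeed, each positive round is covered by its own tent, and every other point drawn before $T$ during the life of that tent exceeds $4\epsilon$.

We next count the slow sequences that can arise. All positive rounds lie within $3\epsilon/\Delta'$ of $T$, so $s$ takes at most $3\epsilon/(\Delta'\tau)+2\le6000L^2+2$ values. Similarly, $z$ takes at most $12\epsilon/(\Delta\tau)+2\le24000L\lambda+2$ values. A slow sequence consists of at most $50L$ tents, so it belongs to a nonrandom set $\mathcal F\subseteq S_\Delta$ of size $\exp(O(L\,\Log(\lambda)))$.

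Take any learner allowed in the definition of $p_T$. With probability at least $0.5-0.2$, the event $G$ holds and the learner's output on the fast sequence is within $\epsilon$ of $[0,3\epsilon)$. That output is positive on a set of mass at least $2\epsilon$, so it is more than $\epsilon$ away from every interval of length less than $\epsilon$. It is also the learner's output on the slow sequence. Writing $\P_{\targetseq}$ for probabilities under the targets $\targetseq$, we conclude that
\[
0.3\le\sum_{\targetseq\in\mathcal F}\P_{\targetseq}\big(\er_T(\hat h_T)>\epsilon\big).
\]
Some term is therefore at least $0.3/|\mathcal F|$.
\qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:intervals}]
Let $\nu=\min\{\lambda,L\,\Log(\lambda)\}$, so that $L\le\nu\le\lambda$.

For the lower bound on $p_T$, compare the constantly empty target with the fast sequence defined using $\Delta$ in place of $\Delta'$. Both are in $S_\Delta$. Since $w_t\le1/2$, they give the same labels with probability $\prod_{t<T}(1-w_t)\ge e^{-9\lambda}$. No classifier is within $\epsilon$ of both final targets, so $p_T\ge\frac12e^{-9\lambda}$. Together with Lemma~\ref{lem:tents}, this shows $\ln(1/p_T)=O(\nu)$.

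For the upper bound, let $\beta=1/(4c_2)$, and run ${\rm Plausible}_{L_0}$ with $L_0=\beta^2L$. This learner does not depend on $\Delta$. We have $L\ge c\,\Log(1/\epsilon)$, and we take $c$ sufficiently large in terms of $\beta$; in particular, $L_0\ge2$. Apply Lemma~\ref{lem:tail} with
\[
\ell=\beta^2\nu\ge L_0\qquad\text{and}\qquad m=\lceil\beta\nu/\epsilon\rceil\le2\beta\nu/\epsilon\le\epsilon/\Delta\le n.
\]
Then $D_m=m\Delta\le2\beta\epsilon$ and $\ell/m\le\beta\epsilon$. Since $m\ge\beta c\,\Log(1/\epsilon)/\epsilon$, we also have $2\,\Log(m/2)/m\le\beta\epsilon$ for large $c$. Hence $c_2(D_m+\gamma_m(\ell))\le\epsilon$.

To bound the sum in Lemma~\ref{lem:tail}, note that $\nu^2\le\lambda^{1/2}(L\,\Log(\lambda))^{3/2}$. For $j\le m$, it follows that
\[
\frac{e\,jD_m}{Jk_j}\le\frac{e\,m^2\Delta}{12L_0\sqrt{L_0/2}}\le\frac{2\nu^2}{\beta\lambda L^{3/2}}\le\frac{2\,\Log(\lambda)^{3/2}}{\beta\sqrt\lambda}\le\lambda^{-1/4},
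\]
where the last step uses $\lambda\ge c$. The $j$th term is thus at most $\lambda^{-3L_0}j^{-3}\le e^{-3\ell}j^{-3}$, and so
\[
\P\big(\er_T(\hat h_T)>\epsilon\big)\le e^{-\beta^2\nu}\qquad\text{for all }\targetseq\in S_\Delta.
\]
The same calculation with $\Delta'$ in place of $\Delta$ bounds this learner's failure probability on $S_{\Delta'}$ by $e^{-L_0}\le1/2$. The learner is therefore allowed in the definition of $p_T$, and $\ln(1/p_T)\ge\beta^2\nu$.
\qed
\end{proof}

\paragraph{Remark:} Our lower bounds hold regardless of running time. Our algorithms, like the adaptive algorithm of \cite{HKY15}, come with no guarantee of computational efficiency. The lower bound for linear separators in Theorem~\ref{thm:range} uses points on the moment curve, and we make no claim about homogeneous separators under the uniform distribution on the sphere. Characterizing the individual pairs $(\C,\Px)$ for which one learner can serve all levels remains open.

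\begin{thebibliography}{MCDD26}

\bibitem[BL96]{BL96}
L.~D. Brown and M.~G. Low.
A constrained risk inequality with applications to nonparametric functional estimation.
\emph{Annals of Statistics}, 24(6), 1996.

\bibitem[DLLO16]{DLLO16}
L.~Devroye, M.~Lerasle, G.~Lugosi, and R.~I. Oliveira.
Sub-Gaussian mean estimators.
\emph{Annals of Statistics}, 44(6), 2016. arXiv:1509.05845.

\bibitem[Han24]{Han24}
S.~Hanneke.
The star number and eluder dimension: Elementary observations about the dimensions of disagreement.
In \emph{Conference on Learning Theory}, PMLR 247:2308--2359, 2024.

\bibitem[Hau95]{Hau95}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{Journal of Combinatorial Theory, Series A}, 69(2), 1995.

\bibitem[HKY15]{HKY15}
S.~Hanneke, V.~Kanade, and L.~Yang.
Learning with a drifting target concept.
In \emph{Algorithmic Learning Theory}, 2015. arXiv:1505.05215.

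\bibitem[HL94]{HL94}
D.~P. Helmbold and P.~M. Long.
Tracking drifting concepts by minimizing disagreements.
\emph{Machine Learning}, 14(1), 1994.

\bibitem[HY15]{HY15}
S.~Hanneke and L.~Yang.
Minimax analysis of active learning.
\emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Lep90]{Lep90}
O.~V. Lepski.
On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory of Probability and Its Applications}, 35(3), 1990.

\bibitem[Lon99]{Lon99}
P.~M. Long.
The complexity of learning according to two models of a drifting environment.
\emph{Machine Learning}, 37(3), 1999.

\bibitem[Lor71]{Lor71}
G.~Lorden.
Procedures for reacting to a change in distribution.
\emph{Annals of Mathematical Statistics}, 42(6), 1971.

\bibitem[MCDD26]{MCDD26}
M.~Ma, G.~Cao, J.~Diakonikolas, and I.~Diakonikolas.
Efficiently learning drifting halfspaces with Massart noise.
arXiv:2606.11149, 2026.

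\bibitem[MU23]{MU23}
A.~Mazzetto and E.~Upfal.
An adaptive algorithm for learning with unknown distribution drift.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2305.02252.

\bibitem[SA11]{SA11}
A.~Salomon and J.-Y. Audibert.
Deviations of stochastic bandit regret.
In \emph{Algorithmic Learning Theory}, 2011.

\bibitem[Sau72]{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1), 1972.

\bibitem[Tal94]{Tal94}
M.~Talagrand.
Sharper bounds for Gaussian and empirical processes.
\emph{Annals of Probability}, 22(1), 1994.

\end{thebibliography}

\end{document}
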